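# Optimal selection of the regularization function in total variation models: minimax optimality up to logarithms for all mean edge intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the anisotropic total variation model with a spatially distributed weight, on $N$ pixels, under white Gaussian noise of known variance $\sigma^2$. Methods are compared by their worst mean squared error over all random images whose mean gradient magnitude is bounded pixelwise by a positive map $m$.

For every linear operator that does not annihilate constants, and every reconstruction method, we construct a convex penalty on the weight. The resulting bilevel method has at most $C\log N$ times the worst-case data-space error of the given method, simultaneously for all $m$. For denoising with $\sigma\le1$ this remains true for images confined to $[0,1]$, with the factor $C(1+\sigma^2\log N)\log N$. The penalty is not explicit in general.

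For given $m$, an explicit convex problem yields a weight that is minimax within $C\log^{3/2}N$. With a weighted data term, this extends to the image error for invertible operators, within a factor polylogarithmic in $N$ and the condition number. In a denoising example, scalar parameters and distributed fidelity weights lose a factor of at least $c\sqrt N/\log^2N$.

*Key words and phrases.* Image restoration, spatially distributed regularization weight, bilevel optimization, minimax risk, metric entropy, projected gradient method.

## 1. Introduction.

Hintermüller, Rautenberg, Wu and Langer [12, 13] restore an image from data $f$ through a total variation problem whose weight $\alpha$ is the unknown of an upper-level problem. On the grid $\Omega_h=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, with $N=n_1n_2\ge2$, the restoration problem reads

$$\text{minimize}\quad \tfrac12|Kv-f|^2+\mathrm{TV}_\alpha(v)\quad\text{over }v\in\mathbb R^N.\tag{$\mathrm P_\alpha$}$$

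Here $\mathrm{TV}_\alpha(v):=(\alpha,\mu(v))$ and $\mu(v)_x:=|D_xv|_1$. The vector $D_xv\in\mathbb R^2$ collects the forward differences at the pixel $x$, and differences leaving the grid are zero. We admit all $\alpha\in\mathbb R^N_+$. Being equivalent to a quadratic program that is bounded below, $(\mathrm P_\alpha)$ has a solution $u_\alpha$.

The data are $f=Ku+\sigma Z$, with $Z$ standard Gaussian and $\sigma>0$ known. The matrix $K\in\mathbb R^{d\times N}$ satisfies $K\mathbf 1\ne0$. After projecting the data onto its range, we may assume that it has rank $d$. We write $|\cdot|$ for Euclidean and Frobenius norms, $C$ for absolute constants, and $L:=\lceil\log_2(2N)\rceil$.

The upper-level objective of [13] keeps local variances of the residual within a corridor, and other objectives are left there for future research. Behind this lies a basic question. How much is lost by committing to $(\mathrm P_\alpha)$ at all, and which upper-level objective makes the best use of it?

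We compare with all *methods*, that is, all possibly randomized Borel maps $\Phi:\mathbb R^d\to\mathbb R^N$. The error at an image $u$ is

$$e_\Phi(u):=\mathbb E\,|K(\Phi(f)-u)|^2 .$$

Spatial inhomogeneity is described by an *edge intensity* $m\in(0,\infty)^N$. The *risk* of $\Phi$ is

$$\mathcal R(\Phi,m):=\sup\{\mathbb E\,e_\Phi(u):\ u\text{ random in }\mathcal U,\ \mathbb E\,\mu(u)\le m\},$$

and the minimax risk is $\mathcal R^*(m):=\inf_\Phi\mathcal R(\Phi,m)$. We treat two settings, each with its own constant $\kappa$.

- **(A)** $K$ is as above, $\mathcal U=\mathbb R^N$, and $\kappa:=64$.
- **(B)** $K=I$, $\sigma\le1$, $\mathcal U=[0,1]^N$, and $\kappa:=64(1+\sigma^2L)$.

Set $\Lambda:=c_0\kappa L$ with $c_0:=20800$. For a penalty $R:\mathbb R^N_+\to[0,\infty]$, consider

$$\begin{cases}\text{minimize}\quad J(\alpha):=\tfrac12|Ku_\alpha-f|^2+\mathrm{TV}_\alpha(u_\alpha)+\Lambda R(\alpha/\Lambda)\quad\text{over }\alpha\in\mathbb R^N_+,\\ \text{s.t. }u_\alpha\text{ solves }(\mathrm P_\alpha).\end{cases}\tag{$\mathbb P_R$}$$

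Let $\Phi_R(f):=u_{\hat\alpha}$, where $J(\hat\alpha)\le\inf J+\sigma^2$ and the selections are measurable. This method uses one datum, no ground truth, and no knowledge of $m$.

Our main result, Theorem 3.2, says that in both settings every method $\Phi$ of finite risk admits a convex $R$ with

$$\mathcal R(\Phi_R,m)\le20\Lambda\,\mathcal R(\Phi,m)\qquad\text{for all }m\in(0,\infty)^N.\tag{1.1}$$

Thus, whatever compromise between different edge intensities a method achieves, selecting the weight in $(\mathrm P_\alpha)$ achieves it too, up to logarithms. For known $m$, Theorem 4.3 obtains a near-minimax weight from an explicit convex problem.

Three restrictions apply. The estimate (1.1) compares worst-case risks, not errors on individual images. We do not claim that its penalty can be evaluated, or $(\mathbb P_R)$ solved, efficiently in general. For inpainting, our results concern the observed coefficients only.

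Section 2 identifies weights with Lagrange multipliers and derives packing estimates. Section 3 proves (1.1). Section 4 treats the convex problem and its solution by projected gradients. Section 5 gives explicit penalties and discusses the four restoration tasks of [13].

We end this section with the earlier work on which we build. Scalar total variation denoising is near-minimax over unweighted total variation balls [14, 19]; see [9] for a multiscale data term. Its limitations on piecewise constant images are studied in [6, 22]. Distributed fidelity weights are selected in [10].

Moment constraints on the prior and sparse least favourable priors go back to Donoho and Johnstone [11]. Their analysis of thresholding corresponds to replacing both $K$ and the gradient by the identity. For general operators, Juditsky and Nemirovski [15, 16] design near-minimax linear and polyhedral estimates over ellitopes and related sets. From them we take the idea of reading a Gaussian prior off a dual solution. Zhang [21] treats $\ell_q$-balls for arbitrary designs with a modified least squares estimator.

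Least squares with a convex constraint or penalty is admissible up to a constant [5, 7], but it may be far from minimax [2, 5, 18]. The link between risk and entropy [20], chaining and peeling [2], and the link between reweighting and concave penalties [4] are standard. What we add is that a risk bound of at most linear growth in $\mu(u)$ forces, at all scales, the entropy bound that least squares needs. We know of no earlier comparison of selected total variation weights with all methods for arbitrary edge intensities.

## 2. A multiplier rule and packing results.

For a method $\Phi$, define the convex function

$$R_\Phi(\alpha):=\sup_{u\in\mathcal U}\big(e_\Phi(u)-\mathrm{TV}_\alpha(u)\big),\qquad\alpha\in\mathbb R^N_+ .$$

It is nonnegative because $\mathcal U$ contains constant images.

**Lemma 2.1.** *For every $m\in(0,\infty)^N$,*

$$\mathcal R(\Phi,m)=\inf_{\alpha\ge0}\{(\alpha,m)+R_\Phi(\alpha)\}.$$

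*Proof.* Taking expectations gives "$\le$". For the converse, assume $\mathcal R(\Phi,m)<\infty$ and consider $F:=\mathcal R(\Phi,\cdot)$ on $\mathbb R^N_+$. This function is nonnegative and nondecreasing. It is concave because laws of random images can be mixed. Hence $F(\lambda m)\le\lambda F(m)$ for $\lambda\ge1$, and $F$ is finite everywhere.

Let $\alpha$ be a supergradient of $F$ at the interior point $m$. Monotonicity gives $\alpha\ge0$. For $u\in\mathcal U$,

$$e_\Phi(u)\le F(\mu(u))\le F(m)+(\alpha,\mu(u)-m).$$

Therefore $R_\Phi(\alpha)\le F(m)-(\alpha,m)$. □

The next estimate is a standard relative of Fano's inequality.

**Lemma 2.2.** *Let $\theta_1,\dots,\theta_n$ lie in a Euclidean ball of radius $r$ and have mutual distances greater than $4\rho>0$. Suppose that an estimator of $\theta$ from $\theta+\sigma Z$ has mean squared error at most $\rho^2$ at each $\theta_j$. Then $n\le\frac{16}9e^{r^2/\sigma^2}$.*

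*Proof.* Let $\theta_0$ be the centre of the ball, and let $E_j$ be the event that the estimate is within $2\rho$ of $\theta_j$. These events are disjoint. Markov's inequality, followed by the Cauchy–Schwarz inequality for the likelihood ratio, gives

$$\tfrac9{16}\le P_{\theta_j}(E_j)^2\le P_{\theta_0}(E_j)\,e^{|\theta_j-\theta_0|^2/\sigma^2}.$$

Now sum over $j$. □

We call a penalty $R\not\equiv\infty$ *attainable* if $R\ge R_\Phi$ for some method $\Phi$. Fix such a pair and put

$$\Psi(u):=\inf_{\alpha\ge0}\{\mathrm{TV}_\alpha(u)+R(\alpha)\},\qquad u\in\mathbb R^N.$$

Then $e_\Phi\le\Psi$ on $\mathcal U$, and $\Psi(u)$ is nondecreasing in $\mu(u)$. Moreover,

$$\Psi(\lambda u)\le\max(1,\lambda)\Psi(u)\quad(\lambda>0),\qquad\kappa\Psi\ge\sigma^2.\tag{2.1}$$

The first bound follows from $R\ge0$. For the second, take constant images $u_1,u_2\in\mathcal U$ with $|K(u_1-u_2)|=\sigma/2$. Since $\frac{16}9e^{1/16}<2$, Lemma 2.2 with $r=\sigma/4$ shows that $\inf R\ge\max_ie_\Phi(u_i)\ge\sigma^2/64$.

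The sets

$$T_\rho:=\{Ku:\ u\in\mathbb R^N,\ \kappa\Psi(u)\le\rho^2\}$$

need not be convex. The performance of $\Phi$ nevertheless controls their size at every scale.

**Theorem 2.3.** *Assume (A) or (B), and let $\rho,\varepsilon,r>0$. A subset of $T_\rho$ that lies in a ball of radius $r$ and has mutual distances greater than $4\varepsilon$ has at most*

$$2\exp(\lambda^2r^2/\sigma^2)\ \text{ elements},\qquad\lambda:=\max\{\rho/\varepsilon,\ \rho^2/\varepsilon^2\}.$$

*Proof. Step 1: Reduction to $\varepsilon=\rho$.* We have $\max(1,\lambda)\rho^2=\lambda^2\varepsilon^2$. Thus (2.1) gives $\lambda T_\rho\subset T_{\lambda\varepsilon}$, and multiplying the points by $\lambda$ reduces the claim to $\varepsilon=\rho$. In setting (A), that case is Lemma 2.2 applied to $K\Phi$.

*Step 2: Classes of nearby images.* In setting (B), nothing is known about $\Phi$ outside $[0,1]^N$. Let $u_j$ be the given points and $u_0$ the centre of the ball. Put $q:=2+16\sigma^2L$ and $v_j:=u_j/\sqrt q$, including $j=0$. Since $\kappa\ge2q$, we have $\Psi(v_j)\le\rho^2/(2q)$ for $j\ge1$.

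Let $k_j\in\mathbb Z^N$ be a componentwise nearest integer vector to $2(v_j-v_0)$. If $k$ is a nearest integer to $s$, then $|k|\le k^2\le4s^2$. Hence $|k_j|_1\le16r^2/q$, and the vectors $k_j$ take at most

$$(2N+1)^{16r^2/q}\le e^{16Lr^2/q}$$

values. Group the points according to this value. Within a class, $|v_i-v_j|_\infty\le\frac12$.

*Step 3: Folding the grey values.* Define $g_1(s):=\operatorname{dist}(s,2\mathbb Z)$ and $g_2(s):=g_1(s-\frac12)$, acting pixelwise. Both maps are $1$-Lipschitz with values in $[0,1]$. Thus $g_l(v)\in\mathcal U$ and $\mu(g_l(v))\le\mu(v)$.

Let $g(v):=(g_1(v),g_2(v))\in\mathbb R^{2N}$. Applying $\Phi$ to each half of a noisy observation estimates $g(v_j)$ with mean squared error at most $2\Psi(v_j)\le\rho^2/q$. Also, $|g(v_j)-g(v_0)|^2\le2r^2/q$.

On any interval of length at most $\frac12$, one of $g_1,g_2$ is affine with slope $\pm1$. For distinct points of one class it follows that

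$$|g(v_i)-g(v_j)|\ge|v_i-v_j|>4\rho/\sqrt q .$$

By Lemma 2.2, each class has at most $2e^{2r^2/(q\sigma^2)}$ elements. Multiplying by the number of classes gives $2e^{r^2/\sigma^2}$. □

## 3. The bilevel method and its risk.

We first bound the amount of noise that elements of $T_\rho$ can fit. We use two Gaussian facts [3, Section 2.5 and Theorem 5.8]. If $S$ lies in the ball of radius $r$ about the origin and $X=\sup_{z\in S}(Z,z)$, then

$$P(X\ge\mathbb EX+s)\le e^{-s^2/(2r^2)}\quad(s>0),\qquad\mathbb EX\le r\sqrt{2\log\#S}\quad(S\text{ finite}).\tag{3.1}$$

**Lemma 3.1.** *Let $\rho\ge\sigma$, $\theta^*\in T_\rho$, $r>0$, and $S:=\{\theta\in T_\rho:|\theta-\theta^*|\le r\}$. Then*

$$\mathbb E\sup_{\theta\in S}\sigma(Z,\theta-\theta^*)\le\tfrac18r^2+2600L\rho^2 .$$

*Proof.* Measuring lengths in units of $\sigma$, we may take $\sigma=1$. Put $\varepsilon_k:=16\rho2^{-k}$.

Choose a maximal subset of $S$ with mutual distances greater than $4\varepsilon_0$. Partition $S$ into cells by assigning each point to a nearest chosen point, called its centre. For $k=1,\dots,L$, repeat this inside every cell of level $k-1$, with $\varepsilon_k$ in place of $\varepsilon_0$. Let $\pi_k\theta$ be the centre of the level-$k$ cell containing $\theta$. Then

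$$|\pi_0\theta-\theta^*|\le r,\qquad|\pi_k\theta-\pi_{k-1}\theta|\le8\varepsilon_k,\qquad|\theta-\pi_L\theta|\le4\varepsilon_L .$$

Let $N_k$ be the number of cells of level $k$. Theorem 2.3 gives $N_0\le2e^{r^2/256}$. A cell of level $k-1$ lies in a ball of radius $8\varepsilon_k$, so it has at most

$$2\exp\big(64\rho^2\max\{1,4^k/256\}\big)\le2\exp(16\rho^24^k)$$

subcells. Since $\rho\ge1$, we obtain $\log N_k\le r^2/256+22\rho^24^k$ for $k\ge1$. Consequently,

$$\sqrt{2\log N_0}\le\tfrac r{11}+2\rho,\qquad\sqrt{2\log N_k}\le\tfrac r{11}+7\rho2^k .$$

The increment $\pi_k\theta-\pi_{k-1}\theta$ takes at most $N_k$ values. By (3.1) and $\mathbb E|Z|\le\sqrt N\le2^L$, the expected supremum is at most

$$r\big(\tfrac r{11}+2\rho\big)+\sum_{k=1}^L128\rho2^{-k}\big(\tfrac r{11}+7\rho2^k\big)+64\rho\ \le\ \tfrac1{11}r^2+14\rho r+960L\rho^2 .$$

The claim follows from $14\rho r\le r^2/32+1568\rho^2$. □

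**Theorem 3.2.** *Assume (A) or (B). If $R$ is attainable, then*

$$e_{\Phi_R}(u)\le20\Lambda\inf_{\alpha\ge0}\{\mathrm{TV}_\alpha(u)+R(\alpha)\}\qquad\text{for every }u\in\mathbb R^N.\tag{3.2}$$

*In particular, if a method $\Phi$ has finite risk for some edge intensity, then (1.1) holds with the convex penalty $R=R_\Phi$.*

*Proof. Step 1: The basic inequality.* Let $\hat u:=\Phi_R(f)$ and $\Delta:=K(\hat u-u)$. For every $v$,

$$\inf_{\alpha\ge0}\{\mathrm{TV}_\alpha(v)+\Lambda R(\alpha/\Lambda)\}=\Lambda\Psi(v).$$

Lower-level optimality and the choice of $\hat\alpha$ therefore give

$$\tfrac12|K\hat u-f|^2+\Lambda\Psi(\hat u)\le J(\hat\alpha)\le\tfrac12|Ku-f|^2+\Lambda\Psi(u)+\sigma^2 .$$

With $X:=\frac12|\Delta|^2+\Lambda\Psi(\hat u)$ and $b:=\Lambda\Psi(u)+\sigma^2$, this becomes

$$X\le\sigma(Z,\Delta)+b.\tag{3.3}$$

By (2.1), $\Lambda\Psi(u)\ge c_0L\sigma^2$.

*Step 2: Peeling.* For $s\ge16b$, apply Lemma 3.1 with $\theta^*=Ku$, $r^2=2s$ and $\rho^2=s/(c_0L)$. Its hypotheses hold by Step 1. The expected supremum is at most $s/4+s/8$.

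On the event $s/2<X\le s$ we have $K\hat u\in S$, and (3.3) shows that the supremum exceeds $7s/16$. By (3.1), this event has probability at most $e^{-s/(1024\sigma^2)}$. Take $s_j:=16b\,2^j$. Using $e^{-y}\le2y^{-2}$ and $b\ge512\sigma^2$, we get

$$\mathbb EX\le8b+\sum_{j\ge0}s_je^{-s_j/(1024\sigma^2)}\le8b+2^{18}\sigma^4/b\le9b .$$

Thus $\mathbb E|\Delta|^2\le18b\le20\Lambda\Psi(u)$, which is (3.2).

*Step 3: Comparison with $\Phi$.* By Lemma 2.1, $R_\Phi\not\equiv\infty$, so it is attainable. If $\mathbb E\mu(u)\le m$, the same lemma gives

$$\mathbb E\Psi(u)\le\inf_{\alpha\ge0}\{(\alpha,m)+R_\Phi(\alpha)\}=\mathcal R(\Phi,m).$$

Taking expectations in (3.2) proves (1.1). □

**Remark 3.1.** The bound (3.2) holds on all of $\mathbb R^N$, also in setting (B). For denoising with $\sigma\le1$, the minimax risk over unbounded images is therefore at most $C(1+\sigma^2L)L$ times that over $[0,1]^N$. Rare images of very high contrast change the benchmark by no more than this factor.

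## 4. A convex problem for the weight and a descent algorithm.

In this section $m$ is given and (A) holds. We allow the more general loss $|K(\Phi(f)-u)|_M^2$, where $M$ is symmetric positive definite and $|z|_M^2:=(z,Mz)$. The corresponding risks are $\mathcal R_M$ and $\mathcal R_M^*$. Let $\nu_-\le\nu_+$ be the extreme eigenvalues of $M$, and set

$$\ell:=\lceil\log_2(2N\nu_+/\nu_-)\rceil,\qquad\omega:=(\ell+2)\nu_+,\qquad\underline a:=\sigma^2\nu_-\Big/\sum_xm_x .$$

If $M=I$, put $\mathcal W:=\{I\}$ and $p:=1$. Otherwise put $p:=2$ and

$$\mathcal W:=\{W=W^\top:\ M\preceq W\preceq M+\omega I\}.$$

For $a\in(0,\infty)^N$ and $W\in\mathcal W$, define

$$A:=K^\top WK+\sum_x\frac{a_x}{m_x}D_x^\top D_x,\qquad H:=\sigma A^{-1}K^\top W .$$

The matrix $A$ is invertible because the grid is connected and $K\mathbf1\ne0$. We consider the problem

$$\text{minimize}\quad\hat J(a,W):=(m,a)+\sigma^2\operatorname{tr}\big(WKA^{-1}K^\top W\big)\quad\text{over }\mathcal A_{\rm ad}:=[\underline a,\infty)^N\times\mathcal W.\tag{4.1}$$

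For $Y\in\mathbb R^{N\times d}$, let $G(Y):=\sigma KY+\sigma(KY)^\top-KY(KY)^\top$. Completing the square gives

$$\hat J(a,W)=\max_Y\Big\{\sum_xa_x\Big(m_x-\frac{|D_xY|^2}{m_x}\Big)+\operatorname{tr}\big(WG(Y)\big)\Big\},\tag{4.2}$$

with unique maximizer $Y=H$. Hence the smooth function $\hat J$ is convex, and

$$\partial_{a_x}\hat J=m_x-|D_xH|^2/m_x,\qquad\nabla_W\hat J=G(H).\tag{4.3}$$

Its sublevel sets in $\mathcal A_{\rm ad}$ are compact, so the minimum $\hat J^*>0$ is attained. Since $\hat J=(m,a)+\operatorname{tr}(H^\top AH)$, we also have

$$\hat J(a,W)=\sum_xa_x\Big(m_x+\frac{|D_xH|^2}{m_x}\Big)+|W^{1/2}KH|^2 .\tag{4.4}$$

With $(a,W)$ we associate the weight and the reconstruction

$$\alpha_x:=4\sqrt\ell\,a_x\max\{1,|D_xH|/m_x\},\qquad\Phi_{a,W}(f)\in\operatorname*{arg\,min}_v\ \tfrac12|Kv-f|_W^2+\mathrm{TV}_\alpha(v).\tag{4.5}$$

For $M=I$, this is problem $(\mathrm P_\alpha)$. The following upper bound splits the noise into a part of small variance and a part absorbed by the penalty, in the spirit of [8, 14].

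**Lemma 4.1.** *For all $a\in(0,\infty)^N$, $W\in\mathcal W$ and $u\in\mathbb R^N$,*

$$\mathbb E|K(\Phi_{a,W}(f)-u)|_M^2\le4\mathrm{TV}_\alpha(u)+\hat J(a,W)+\sigma^2\nu_- .$$

*Moreover, $(\alpha,m)\le4\sqrt\ell\,\hat J(a,W)$.*

*Proof.* The last claim follows from (4.4). Let $\hat u:=\Phi_{a,W}(f)$ and $h:=\hat u-u$. The inclusion $K^\top W(f-K\hat u)\in\partial\mathrm{TV}_\alpha(\hat u)$ gives

$$|Kh|_W^2\le\sigma(WZ,Kh)+\mathrm{TV}_\alpha(u)-\mathrm{TV}_\alpha(\hat u).\tag{4.6}$$

Since $\sigma K^\top W=AH$,

$$\sigma(WZ,Kh)=(WKHZ,Kh)+\sum_x(\mathbf p_x,D_xh),\qquad\mathbf p_x:=\frac{a_x}{m_x}D_xHZ .$$

Each component of $\mathbf p_x$ is a centred Gaussian with standard deviation at most $\alpha_x/(4\sqrt\ell)$. The event $E:=\{|\mathbf p_x|_\infty\le\alpha_x\text{ for all }x\}$ therefore satisfies $P(E^c)\le4Ne^{-8\ell}$.

On $E$, the sum is at most $\mathrm{TV}_\alpha(h)\le\mathrm{TV}_\alpha(u)+\mathrm{TV}_\alpha(\hat u)$. Young's inequality in (4.6) then yields

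$$|Kh|_W^2\le|KHZ|_W^2+4\mathrm{TV}_\alpha(u).$$

By (4.4), $\mathbb E|KHZ|_W^2\le\hat J(a,W)$.

On $E^c$, (4.6) still gives $|Kh|_W^2\le\sigma^2|Z|_W^2+2\mathrm{TV}_\alpha(u)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[|Z|_W^2\mathbf1_{E^c}\big]\le\operatorname{tr}W\sqrt{3P(E^c)}\le N(\ell+3)\nu_+\sqrt{12N}\,e^{-4\ell}\le2^{4\ell}e^{-4\ell}\nu_-\le\nu_- .$$

It remains to use $M\preceq W$. □

The lower bound uses the matrix $H$ of a minimizer to build random images that are hard for every method.

**Lemma 4.2.** *We have $\sigma^2\nu_-\le\mathcal R_M^*(m)$ and $\hat J^*\le62\,\ell^p\,\mathcal R_M^*(m)$.*

*Proof. Step 1: Stationarity.* Let $(a,W)$ solve (4.1), and write $G:=G(H)$. By (4.3),

$$|D_xH|\le m_x\ \text{ for all }x,\qquad\text{with equality if }a_x>\underline a.\tag{4.7}$$

Thus (4.2) gives $\hat J^*\le\sigma^2\nu_-+\operatorname{tr}(WG)$. Moreover, $W$ minimizes $\operatorname{tr}(W'G)$ over $W'\in\mathcal W$. Write $G=G_+-G_-$ for the decomposition into positive and negative parts. If $M\ne I$, then

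$$\operatorname{tr}(WG)=\operatorname{tr}(MG)-\omega\operatorname{tr}G_- .\tag{4.8}$$

*Step 2: Spectral blocks.* Let $Q:=KH$. Denote by $\Pi_0$, $\Pi_j$ $(1\le j\le\ell)$ and $\Pi_{\ell+1}$ the spectral projectors of $(QQ^\top)^{1/2}$ for the intervals

$$[\sigma,\infty),\qquad[2^{-j}\sigma,2^{1-j}\sigma),\qquad[0,2^{-\ell}\sigma),$$

respectively. We have $G=\sigma^2I-(\sigma I-Q)(\sigma I-Q)^\top\preceq\sigma^2I$. We also have $(z,Gz)\le2\sigma|Q^\top z||z|$ for all $z$. Together, these give

$$\Pi_jG\Pi_j\preceq4\sigma^22^{-j}\Pi_j,\qquad0\le j\le\ell+1 .$$

Set $\Sigma:=4\sigma^2\sum_{j=0}^{\ell+1}2^{-j}\operatorname{tr}(M\Pi_j)$. If $M=I$, then $\operatorname{tr}(WG)=\operatorname{tr}G\le\Sigma$.

In general, the Cauchy–Schwarz inequality gives $G\preceq G_+\preceq(\ell+2)\sum_j\Pi_jG_+\Pi_j$. Substituting $G_+=G+G_-$, we obtain

$$\operatorname{tr}(MG)\le(\ell+2)\Sigma+(\ell+2)\nu_+\operatorname{tr}G_- .$$

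The last term cancels in (4.8). In both cases,

$$\hat J^*\le\sigma^2\nu_-+(\ell+2)^{p-1}\Sigma.\tag{4.9}$$

*Step 3: Unfavourable images.* If $Ku$ is centred Gaussian with covariance $B$, its posterior covariance is $\sigma^2B(B+\sigma^2I)^{-1}$. Every method then has expected loss at least

$$\sigma^2\operatorname{tr}\big(MB(B+\sigma^2I)^{-1}\big).$$

Constant images with Gaussian grey value of growing variance show that $\mathcal R_M^*(m)\ge\sigma^2\nu_-$.

Now fix $0\le j\le\ell$, and let $\zeta\in\mathbb R^d$ be standard Gaussian. Independently of $\zeta$, choose $u=2^{j-1}H\zeta$ with probability $2^{-j}$, and $u=0$ otherwise. By (4.7),

$$\mathbb E\mu(u)_x=\tfrac12\mathbb E|D_xH\zeta|_1\le|D_xH|\le m_x .$$

In the first alternative, $B=4^{j-1}QQ^\top$, and hence $B(B+\sigma^2I)^{-1}\succeq\frac15\Pi_j$. It follows that

$$\sigma^22^{-j}\operatorname{tr}(M\Pi_j)\le5\,\mathcal R_M^*(m).$$

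The term $j=\ell+1$ of $\Sigma$ is at most $2^{1-\ell}\sigma^2N\nu_+\le\sigma^2\nu_-$. Thus $\Sigma\le(20\ell+21)\mathcal R_M^*(m)$. Insert this in (4.9) and use $\ell\ge2$. □

**Theorem 4.3.** *Assume (A), and let $m\in(0,\infty)^N$. If $(a,W)\in\mathcal A_{\rm ad}$ satisfies $\hat J(a,W)\le2\hat J^*$, then*

$$\frac{\hat J^*}{62\,\ell^p}\le\mathcal R_M^*(m)\le\mathcal R_M(\Phi_{a,W},m)\le36\sqrt\ell\,\hat J^*.$$

*Hence $\Phi_{a,W}$ is minimax within $CL^{3/2}$ if $M=I$, and within $C\ell^{5/2}$ in general.*

*Proof.* On $\mathcal A_{\rm ad}$ we have $\sigma^2\nu_-\le(m,a)\le\hat J$. Lemma 4.1 therefore bounds the risk by $(16\sqrt\ell+2)\hat J(a,W)$. The first inequality is Lemma 4.2. □

By a Schur complement, (4.1) is a semidefinite program of size polynomial in $N$. It can also be solved by a descent method of the type used in [13].

**Algorithm 1** (Projected gradient method for (4.1)).

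1. Choose $z=(a,W)\in\mathcal A_{\rm ad}$ and $c\in(0,1)$.
2. Solve $AH=\sigma K^\top W$, and evaluate $\nabla\hat J(z)$ by (4.3).
3. Obtain $z(\tau)$ from $z-\tau\nabla\hat J(z)$ by truncating $a$ from below at $\underline a$ and clipping the eigenvalues of $W-M$ to $[0,\omega]$. If $M=I$, keep $W=I$.
4. Take the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\hat J(z)-\hat J(z(\tau))\ge c\,(\nabla\hat J(z),z-z(\tau))$. Replace $z$ by $z(\tau)$ and return to step 2.

**Corollary 4.4.** *From any starting point, all but finitely many iterates of Algorithm 1 satisfy the hypothesis of Theorem 4.3.*

*Proof.* Step 3 is the Euclidean projection onto $\mathcal A_{\rm ad}$. For a continuously differentiable objective on a closed convex set, every limit point of this Armijo scheme is stationary [1, Proposition 2.3.3]. Limit points exist by compactness of the sublevel sets, and they are minimizers by convexity. Hence the values decrease to $\hat J^*>0$. □

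**Remark 4.1.** The vector $HZ$ is the noise in the linear reconstruction $A^{-1}K^\top Wf$, and $|D_xH|^2$ is the total variance of its gradient at $x$. Thus (4.7) is a local variance rule. It matches the variance of the reconstructed gradient to $m_x^2$, whereas the corridor of [13] matches the variance of the residual to $\sigma^2$.

## 5. Applications.

### 5.1. An explicit upper-level penalty.

Assume (A) and $M=I$. Take finitely many pairs $(m^j,a^j)$ of positive vectors, with values $\hat J_j$ and weights $\alpha^j$ from (4.1) and (4.5). Choose numbers $\gamma_j$ with $\sum_je^{-\gamma_j}\le1$, and define

$$R(\alpha):=\min\{4\hat J_j+4\sigma^2+16\sigma^2\gamma_j:\ \alpha=12\alpha^j\},\qquad\min\emptyset:=\infty .$$

Solving $(\mathbb P_R)$ then takes one lower-level solve for each $j$.

**Corollary 5.1.** *For every $u\in\mathbb R^N$,*

$$e_{\Phi_R}(u)\le CL\min_j\big\{\mathrm{TV}_{\alpha^j}(u)+\hat J_j+\sigma^2(1+\gamma_j)\big\}.$$

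*If $(a^j,I)$ satisfies the hypothesis of Theorem 4.3 for $m^j$, then*

$$\mathcal R(\Phi_R,m^j)\le C\big(L^{5/2}\mathcal R^*(m^j)+L\sigma^2\gamma_j\big).$$

*Proof.* By Theorem 3.2 and Lemmas 4.1 and 4.2, it suffices to show that $R$ is attainable. We use the standard device of splitting a Gaussian observation; see [17].

With an independent standard Gaussian $Z'$, the data $f_\pm:=f\pm\sigma Z'$ are independent and have noise variance $2\sigma^2$. Let $\theta_j:=\sqrt2K\Phi_{a^j,I}(f_+/\sqrt2)$ and $\delta_j:=\theta_j-Ku$. Lemma 4.1 gives

$$\mathbb E|\delta_j|^2\le6\mathrm{TV}_{\alpha^j}(u)+2\hat J_j+2\sigma^2 .$$

Let $\hat\jmath$ minimize $|f_--\theta_j|^2+8\sigma^2\gamma_j$. Put $\xi:=f_--Ku$ and

$$Y_k:=2(\xi,\delta_k)-\tfrac12|\delta_k|^2-8\sigma^2\gamma_k .$$

Conditioning on $f_+$ shows that $\mathbb Ee^{Y_k/(8\sigma^2)}=e^{-\gamma_k}$. By Jensen's inequality, $\mathbb E\max_kY_k\le0$. For every $j$, the choice of $\hat\jmath$ implies

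$$\tfrac12|\delta_{\hat\jmath}|^2\le\max_kY_k+|\delta_j|^2-2(\xi,\delta_j)+8\sigma^2\gamma_j .$$

Taking expectations gives

$$\mathbb E|\delta_{\hat\jmath}|^2\le12\mathrm{TV}_{\alpha^j}(u)+4\hat J_j+4\sigma^2+16\sigma^2\gamma_j ,$$

so $R$ is attainable. □

### 5.2. Denoising.

For $K=I$, the quantity $e_\Phi$ is the image error. By Remark 3.1, if $\sigma\le1$, the weight of Theorem 4.3 is also minimax over images in $[0,1]^N$, within $C(1+\sigma^2L)L^{5/2}$.

The weight has to sit in the regularizer. The two competitors in the tests of [13] are a scalar parameter and the distributed fidelity weights of [10]. Both are built on the model

$$\text{minimize}\quad\tfrac12\sum_xw_x(v_x-f_x)^2+\beta\,\mathrm{TV}_{\mathbf1}(v),\qquad w_x>0,\quad\beta\ge0.\tag{5.1}$$

**Theorem 5.2.** *Let $K=I$ and $n_1=n_2=n\ge4$. For integers $n/2+1\le k\le n$, let $u^k:=\sigma\mathbf1_{\{x_1+x_2>k\}}$.*

*(i) Let $v$ solve (5.1) for $f=u^k+\sigma Z$, where $w$ and $\beta$ may depend on both $f$ and $u^k$. Then $\mathbb E|v-u^k|^2\ge\sigma^2\sqrt N/40$.*

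*(ii) There is a penalty $R$ of the form in section 5.1 with $e_{\Phi_R}(u^k)\le C\sigma^2L^2$ for all these $k$.*

*Proof.* Let $\Gamma_k:=\{x:x_1+x_2=k\}$. This set has at least $n/2$ pixels. At each of them $u^k$ vanishes, while both forward neighbours have value $\sigma$.

(i) Put $h:=v-u^k$ and fix $x\in\Gamma_k$. Optimality gives

$$w_x(v_x-f_x)=\beta\sum_{y\sim x}s_y,$$

where the sum runs over the neighbours of $x$, $|s_y|\le1$, and $s_y=1$ if $v_y>v_x$.

If $v_y>v_x$ for both forward neighbours, the sum is nonnegative, so $h_x\ge\sigma Z_x$. Otherwise, a forward neighbour $y$ satisfies $h_x-h_y\ge\sigma$, so $h_x^2+h_y^2\ge\sigma^2/2$. Each pixel belongs to at most two of the triples formed by a point of $\Gamma_k$ and its forward neighbours. Hence

$$|h|^2\ge\frac{\sigma^2}2\sum_{x\in\Gamma_k}\min\{(Z_x^+)^2,\tfrac12\}.$$

Each summand has expectation at least $\frac12P(Z_x\ge2^{-1/2})>\frac1{10}$.

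(ii) Let $(m^k_x,a^k_x)$ equal $(1,\varepsilon)$ on $\Gamma_k$ and $(\varepsilon,1)$ elsewhere. As $\varepsilon\to0$, we have $(m^k,a^k)\to0$. The matrix $A^{-1}$ converges to the orthogonal projector onto the images that are constant on each of $\{x_1+x_2\le k\}$ and $\{x_1+x_2>k\}$. Thus $\hat J_k\to2\sigma^2$.

Since $H$ stays bounded, $\alpha^k\to0$ on $\Gamma_k$, and so $\mathrm{TV}_{\alpha^k}(u^k)\to0$. Apply Corollary 5.1 with small $\varepsilon$ and $\gamma_k=\log n$. □

### 5.3. Deblurring.

Let $K$ be invertible, in line with the standing assumption of [13] that $K^*K$ is invertible. For $M=(KK^\top)^{-1}$ we have $|Kh|_M=|h|$. For given $m$, Theorem 4.3 therefore provides a weight $\alpha$ and a data weighting $W$ whose reconstruction is minimax for the image error within

$$C\log^{5/2}\big(2N\operatorname{cond}(K)\big).$$

No convolution structure is needed.

### 5.4. Fourier and wavelet inpainting.

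Suppose that $K$ selects coefficients in a real orthonormal basis, including the mean. Then Theorems 3.2 and 4.3 apply, for every such mask, to the error in the observed coefficients.

The full squared image error cannot be treated in setting (A), because its worst case is infinite for every method. Indeed, take $0\ne h\in\ker K$ with $\mu(h)\le m$. For $\lambda\ge1$, let $u=\pm\lambda h$ with probability $1/(2\lambda)$ each, and $u=0$ otherwise. Then $\mathbb E\mu(u)\le m$, the data are independent of $u$, and the error is at least $\lambda|h|^2$.

## 6. Conclusion.

When images are described by their mean edge intensity, committing to weighted total variation with a quadratic data term costs at most a logarithmic factor in worst-case data-space error. This holds against every method and for all intensities at once. An upper-level objective consisting of the lower-level value and a convex penalty on the weight suffices. For known intensity, a near-minimax weight comes from a convex problem, and the image error can be treated for every invertible operator.

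The constants have not been optimized, and we make no claim about performance at practical resolutions. It remains open whether the logarithms are necessary, and whether Theorem 3.2 extends to the image error in deblurring. It would also be useful to know for which large families of intensities $(\mathbb P_R)$ can be solved efficiently.
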